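\documentclass[reqno]{amsart}
\usepackage{geometry,amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cpq}{\mathcal{C}_{p,q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Exponentially Unstable Phase Retrieval from Local Masks]{An Open Set of Locally Supported Masks with Exponentially Unstable Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed family of masks of length $\delta$ is shifted in steps of $a$ along a signal of length $d$ whose entries have moduli between $p>0$ and $q$. Iwen, Merhi and Perlmutter showed that the Lipschitz constant for recovering the signal from the resulting magnitudes grows at least like $\sqrt d$. Cheng, Daubechies, Dym and Lu obtained the order $d$ for masks that do phase retrieval on each window separately. We show that without this hypothesis the growth can be exponential. If $\delta\ge a+2$ and $p<q$, then for every $\Lambda>1$ there is a nonempty open set of families of $4a$ masks for which, when $d$ is large, two signals at distance at least $p\sqrt d$ have measurements within $\Lambda^{-d}$ of each other. We also prove that almost every family of $4a$ masks has a finite Lipschitz constant for every multiple $d\ge4\delta$ of $a$, so the instability is not a failure of uniqueness. For $a=1$ and $\delta=3$ we prove an exponential upper bound for almost every family in such an open set.
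\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

We study the stability of phase retrieval when each measurement sees only a short piece of the signal, as happens in ptychography \cite{Rod}. Fix integers $1\le a<\delta$ and a family of masks $\m=(\m_1,\dots,\m_K)\in(\C^\delta)^K$. Call $d$ \emph{admissible} if $d=aL\ge4\delta$ for an integer $L$. We regard $\x\in\C^d$ as a $d$-periodic sequence and measure
\[
Z_{k,\ell}(\x)\coloneqq\Big|\sum_{j=1}^{\delta}\m_k(j)\,\x(\ell a+j)\Big|
\quad\text{or}\quad
Y_{k,\ell}(\x)\coloneqq Z_{k,\ell}(\x)^2,
\qquad 1\le k\le K,\quad 1\le\ell\le L.
\]
Up to conjugation of the masks, this is the model of \cite{IMP}. Its redundancy is $KL/d=K/a$.

Write $\x\sim\x'$ if the two vectors differ by a unimodular factor. The usual metrics on the quotient \cite{BZ} are
\[
D_2(\x,\x')\coloneqq\min_{|\omega|=1}\|\x-\omega\x'\|_2,
\qquad
d_1(\x,\x')\coloneqq\|\x\x^*-\x'\x'^*\|_1,
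\]
where $\|\cdot\|_1$ is the trace norm. Local measurements cannot carry a relative phase across a long run of zeros. We therefore work, as in \cite{IMP}, on
\[
\Cpq\coloneqq\{\x\in\C^d:\ p\le|\x(n)|\le q\text{ for all }n\},\qquad 0<p\le q,
\]
and we set
\[
C_A(d)\coloneqq\sup\frac{d_1(\x,\x')}{\|Y(\x)-Y(\x')\|_2},
\qquad
C_B(d)\coloneqq\sup\frac{D_2(\x,\x')}{\|Z(\x)-Z(\x')\|_2},
\]
with suprema over $\x\not\sim\x'$ in $\Cpq$. When finite, these are the Lipschitz constants of the inverse maps $A$ on $Y(\Cpq)$ and $B$ on $Z(\Cpq)$. No exact reconstruction map has a smaller constant. Our question is how fast they can grow with $d$, while remaining finite, when $\m$, $a$, $p$ and $q$ are fixed.

\subsection{Related Work and Implications}

Iwen, Merhi and Perlmutter \cite{IMP} proved that, for a universal $c>0$,
\begin{equation}\label{eq:IMP}
C_B(d)\ge c\,\frac{q\sqrt{da}}{p\sqrt K\,\|\m\|_\infty\delta^{3/2}},
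\qquad
C_A(d)\ge c\,\frac{qd\sqrt a}{p\sqrt K\,\|\m\|_\infty^2\delta^{5/2}}.
\end{equation}
Their test signals have two long arcs of modulus $q$, separated by short arcs of modulus $p$, and differ by a sign on one long arc. They cautioned that these bounds might be far too small.

Cheng, Daubechies, Dym and Lu \cite{CDDL} treated masks that do phase retrieval on a single window. For $\delta=2a$, on a class of signals containing $\Cpq$, they showed that the optimal growth is of order $d$ for complex signals and $\sqrt d$ for real signals. The algorithms of \cite{IVW,IPSV,PS} also have error bounds polynomial in $d$. They require the measurements to determine a band of $\x\x^*$ linearly. When $a=1$, either hypothesis forces $K\ge2\delta-1$.

Exponential instability is known in other settings. It occurs on growing subspaces of bandlimited functions \cite{CCD} and for the Gabor transform \cite{AG}, where it comes from signals whose measurements split into nearly disconnected pieces; see also \cite{GR}. Those examples have no lower bound like $|\x(n)|\ge p$. Conditioning also deteriorates for unstructured real frames near the minimal redundancy \cite{BCMN,WHY}, where the frame is chosen anew in each dimension.

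These results suggest that fixed local masks, if they determine the signals in $\Cpq$ at all, do so with polynomial stability. We show that this fails on a set of masks of positive measure, even if $q/p$ is arbitrarily close to one. Thus uniqueness for every length, together with the absence of weakly transmitting regions, does not rule out exponential sensitivity to noise.

\subsection{Main Results}

The first theorem is the lower bound. It holds for every family in an open set.

\begin{thm}\label{thm:lower}
Let $\delta\ge a+2$, $0<p<q$ and $\Lambda>1$. There are a nonempty open set $\U\subset(\C^\delta)^{4a}$ and an integer $d_0$ with the following property. For every $\m\in\U$ and every admissible $d\ge d_0$ there are $\x^\pm\in\Cpq$ such that
\[
D_2(\x^+,\x^-)\ge p\sqrt d,\qquad d_1(\x^+,\x^-)\ge p^2d/2,
\]
and
\[
\|Z(\x^+)-Z(\x^-)\|_2\le\Lambda^{-d},\qquad\|Y(\x^+)-Y(\x^-)\|_2\le\Lambda^{-d}.
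\]
In particular $C_A(d)\ge\Lambda^d$ and $C_B(d)\ge\Lambda^d$ for all large admissible $d$.
\end{thm}

For these masks any reconstruction method, continuous or not, makes an error of at least $p\sqrt d/2$ on some signal under noise of norm $\Lambda^{-d}$. The second theorem shows that almost all of the same masks are nevertheless injective.

\begin{thm}\label{thm:generic}
Let $1\le a<\delta$ and $K\ge4a$. For Lebesgue almost every $\m\in(\C^\delta)^K$, the constants $C_A(d)$ and $C_B(d)$ are finite for all admissible $d$ and all $0<p\le q$. In particular, the measurements distinguish any two inequivalent nonvanishing signals.
\end{thm}

When $a=1$, four generic masks therefore suffice, however long they are. This is a local counterpart of the theorem of Conca, Edidin, Hering and Vinzant \cite{CEHV} that $4d-4$ generic vectors do phase retrieval in $\C^d$. Their dimension count varies each measurement vector independently. Here the number of free parameters does not grow with $d$, so another argument is needed.

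In the smallest case we show that exponential growth is the true order.

\begin{thm}\label{thm:upper}
Let $a=1$, $\delta=3$, $0<p<q$ and $\Lambda>1$. The set $\U\subset(\C^3)^4$ in Theorem~\ref{thm:lower} can be chosen so that, for some $\Gamma<\infty$ and almost every $\m\in\U$,
\[
\Lambda^d\le C_A(d)\le\Gamma^d\quad\text{and}\quad\Lambda^d\le C_B(d)\le\Gamma^d
\]
for all $d$ beyond a threshold depending on $\m$.
\end{thm}

Proposition~\ref{prop:linear} below shows that the condition $\delta\ge a+2$ in Theorem~\ref{thm:lower} is necessary. It also gives a second open set of families of $4a$ masks on which $C_B(d)=O(d)$. So at redundancy four there is no single generic growth rate, and the quantities in \eqref{eq:IMP} do not determine the rate.

Like the signals of \cite{IMP}, our $\x^+$ and $\x^-$ are equal on one long arc and opposite on another. We hide the change of sign without using small entries. Extending a pair of signals by one site introduces four real unknowns, and at redundancy four it imposes four real equations. Near a suitable family of masks these equations have two nondegenerate branches. We arrange them into two kinds of blocks. Both kinds shrink the difference from an exact sign change, but one raises the amplitude and the other lowers it. Switching between them keeps the amplitude in $[p,q]$ while the difference decays exponentially.

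Continuing solutions indexed by symbol sequences from a solvable limit is a familiar method in dynamics \cite{AA}. For Theorem~\ref{thm:generic} we use the rank-two formulation of injectivity from \cite{BCMN} and its complexification from \cite{CEHV}. We combine these with two other known ideas: detecting low-rank matrices along antidiagonals \cite{CMW,FS,Kech}, and degenerating minors to their leading terms \cite{Stu}.

\section{The Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:generic}}

Constants denoted by $C$ never depend on $d$ or on the signals. For sequences $u,t:\Z\to\C$ and $n\in a\Z$, put
\[
M_{k,n}(u)\coloneqq\sum_{j=1}^\delta\m_k(j)\,u(n-\delta+j),
\qquad
E_{k,n}(u,t)\coloneqq\im\big(\overline{M_{k,n}(u)}\,M_{k,n}(tu)\big),
\]
where $tu$ is the pointwise product. The quantity $E_{k,n}$ is real-linear in $t$, and
\begin{equation}\label{eq:sym}
E_{k,n}(cu,\,b_1t+b_0)=|c|^2b_1E_{k,n}(u,t)\qquad(c\in\C,\ b_0,b_1\in\R).
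\end{equation}
Expanding the squares gives
\begin{equation}\label{eq:polar}
\big|M_{k,n}\big((1-t+\ii t)u\big)\big|^2-\big|M_{k,n}\big((1-t-\ii t)u\big)\big|^2=-4E_{k,n}(u,t).
\end{equation}
The two signals in \eqref{eq:polar} are equal where $t=0$ and opposite where $t=1$. The following lemma therefore gives an invisible change of sign on the infinite line.

\begin{lem}\label{lem:wall}
Let $\delta\ge a+2$ and $0<\varepsilon<1$. There is a nonempty bounded open set $\U\subset(\C^\delta)^{4a}$ such that for every $\m\in\U$ there are $u,t:\Z\to\C$ satisfying $E_{k,n}(u,t)=0$ for all $k$ and all $n\in a\Z$, and
\[
1-\varepsilon\le|u(j)|\le1+\varepsilon\ \ (j\in\Z),\qquad
t(j)=0\ \ (j\le0),\qquad
|t(j)-1|\le\varepsilon^j\ \ (j\ge1).
\]
\end{lem}

\begin{proof}
Fix a multiple $N\ge\delta$ of $a$. Choose $r>1$ so that $\theta\coloneqq r^{N+1}$ satisfies $\theta^3\le1+\varepsilon$, and put
\[
s\coloneqq r^N,\qquad\gamma\coloneqq(\varepsilon/10)^{2N}.
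\]
Further constants $\rho,\lambda,R,\kappa>0$ will be chosen in that order.

\emph{Step 1: the reference masks.} Consider the vectors
\begin{equation}\label{eq:f}
f_1=(0,0,1),\quad f_2=(-\lambda,1,\ii),\quad
f_3=\Big(\frac{\ii}{s},1,-\frac1r\Big),\quad
f_4=\Big(1+\frac{\ii}{s},1,-\frac1r\Big).
\end{equation}
Let $\f\in(\C^\delta)^{4a}$ be obtained by placing each of them in positions $\delta-l-2,\delta-l-1,\delta-l$ for $0\le l<a$, with zeros elsewhere. This is possible because $\delta\ge a+2$. For $\m=\f$ the equations $E_{k,n}=0$ split into four equations for each site $j\in(n-a,n]$. These involve only the entries at $j-2,j-1,j$, and the first is
\begin{equation}\label{eq:first}
|u(j)|^2\im t(j)=0.
\end{equation}

Call these entries $u_1,u_2,u_3$ and $t_1,t_2,t_3$, and suppose the $t_l$ are real. Put
\[
w=\overline{u_1}u_2(t_2-t_1),\qquad w'=\overline{u_2}u_3(t_3-t_2),\qquad w''=\overline{u_1}u_3(t_3-t_1).
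\]
The equation belonging to a vector $(c_1,1,c_3)$ is
\begin{equation}\label{eq:functional}
\im\big(\overline{c_1}w+c_3w'+\overline{c_1}c_3w''\big)=0.
\end{equation}
For $f_3$, the left side equals $(rs)^{-1}\big(\re(w''-rw)-s\im w'\big)$. Replacing $f_3$ by $f_4$ adds $-r^{-1}\im(w''-rw)$. After an invertible linear recombination, the equations for $f_2,f_3,f_4$ thus read
\begin{equation}\label{eq:star}
w''=rw+s\im w',\qquad\re w'=\lambda(\im w+\re w'').
\end{equation}

\emph{Step 2: solutions at one site.} Suppose $u_1u_2\ne0$ and $t_1\ne t_2$. By \eqref{eq:sym} we may take $(u_1,u_2,u_3)=(1/z,1,z')$ and $(t_1,t_2,t_3)=(-1,0,\mu)$. Here $z,z'$ are successive ratios of $u$, and $\mu$ is the ratio of successive increments of $t$. Then \eqref{eq:star} becomes
\begin{equation}\label{eq:step}
(1+\mu)z'-r-s\mu\bar z\im z'=0,\qquad
\mu\re z'-\lambda\Big(\im\frac1{\bar z}+(1+\mu)\re\frac{z'}{\bar z}\Big)=0.
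\end{equation}
We use two solutions $(z',\mu)\in\C\times\R$.

\emph{Branch I.} For $z$ near $r$ or near $\ii/s$, and $\lambda$ small, take
\[
z'=r-\lambda g(z),\qquad\mu=\frac{\lambda g(z)}{z'},\qquad
g(z)\coloneqq\frac{\im z+r\re z}{|z|^2}.
\]
Since $g(r)=1$ and $g(\ii/s)=s$, we have $z'=r+O(\lambda)$ and $0\ne\mu=O(\lambda)$. At $\lambda=0$ the differentials of the left sides of \eqref{eq:step} in $(z',\mu)$ are $dz'+r\,d\mu$ and $r\,d\mu$. Hence the Jacobian is invertible for small $\lambda$.

\emph{Branch II.} For $(z,\lambda)=(r,0)$, the pair $(z',\mu)=(\ii/s,-1)$ is also a solution. The differentials there are
\[
(\ii/s-r)\,d\mu+sr\,d(\im z')\qquad\text{and}\qquad-d(\re z'),
\]
so the Jacobian is again invertible. By the implicit function theorem this solution extends continuously, with invertible Jacobian, to all $(z,\lambda)$ near $(r,0)$.

We also need a way to leave the region where $t=0$.

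\emph{The initial step.} Take $(u_1,u_2,u_3)=(1/z,1,z')$ and $(t_1,t_2,t_3)=(0,0,1)$. Prescribe $\im z'=1/s$, and regard $z$ and $\re z'$ as the unknowns. Now \eqref{eq:star} reads
\[
z'/\bar z=1,\qquad\re z'=\lambda\re(z'/\bar z).
\]
It has the solution $z'=\bar z=\lambda+\ii/s$, with invertible Jacobian.

In all three cases the differential of \eqref{eq:first} is a nonzero multiple of $d(\im t_3)$. So the Jacobian of all four equations is invertible once $\im t_3$ is included among the unknowns.

\emph{Step 3: blocks of $N$ sites.} A \emph{past} is a vector $(u(j),t(j))_{-N<j\le0}$ with $u(0)=1$, $\re t(-1)=-1$ and $\re t(0)=0$. For $\rho<1$, let $\mathcal P$ be the compact set of pasts satisfying
\begin{equation}\label{eq:past}
\Big|\frac1{u(-1)}-r\Big|\le\rho,\qquad
|u(j)|,|t(j)|\le R\ \ (-N<j\le0),\qquad
|\im t(-1)|,|\im t(0)|\le\kappa.
\end{equation}
A \emph{continuation} of a past is a vector $(u(j),t(j))_{1\le j\le N}$ that solves $E_{k,n}=0$ for all $k$ and for $n=a,2a,\dots,N$. These are $4N$ real equations in $4N$ real unknowns. Since $N\ge\delta$, they involve no index $j\le-N$. If $u(N)\ne0$ and $\Delta\coloneqq\re(t(N)-t(N-1))\ne0$, the continuation defines the \emph{new past}
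\[
\Big(\frac{u(j+N)}{u(N)},\ \frac{t(j+N)-\re t(N)}{\Delta}\Big)_{-N<j\le0}.
\]
Call a continuation \emph{good} if
\begin{itemize}
\item[(a)] $\theta^{-1}<|u(j)|<\theta$ and $|t(j)|<2$ for $1\le j\le N$;
\item[(b)] $0<|\Delta|<\gamma$;
\item[(c)] the new past satisfies \eqref{eq:past} with strict inequalities.
\end{itemize}
It is \emph{raising} if $|u(N)|>1$ and \emph{lowering} if $|u(N)|<1$.

A \emph{good start} is a sequence $(u(j),t(j))_{j\le N}$ with $u(j)=1$ for $j<0$ and $t(j)=0$ for $j\le0$, which solves the same $4N$ equations and satisfies (b), (c) and
\begin{itemize}
\item[(a$'$)] $\theta^{-2}<|u(j)|<\theta^2$ for $0\le j\le N$, and $|t(j)-1|<\gamma$ for $1\le j\le N$.
\end{itemize}
It automatically solves the equations with $n\le0$.

Take $\m=\f$, and consider a past with $\im t(-1)=\im t(0)=0$. The equations depend on it only through $z=1/u(-1)$. Using Branch I at all $N$ sites gives
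\[
|u(j)|=r^j+O(\lambda),\qquad t(j)=O(\lambda).
\]
Using Branch II once and then Branch I gives
\[
|u(j)|=r^{j-1-N}+O(\rho+\lambda),\qquad t(j)=-1+O(\rho+\lambda).
\]
Using the initial step at site $1$ and then Branch I gives a sequence with $|u(0)|=r^{-N}+O(\lambda)$ and
\[
|u(j)|=r^{j-1-2N}+O(\lambda),\qquad t(j)=1+O(\lambda).
\]
All three displays hold for $1\le j\le N$. In each case $0\ne\Delta=O(\lambda)$ and $u(N)/u(N-1)=r+O(\lambda)$. The full $4N\times4N$ Jacobian is block triangular, with the invertible diagonal blocks found in Step 2.

Fix $\rho$ small, and then fix any sufficiently small $\lambda>0$. The first continuation is raising and the second is lowering. Conditions (a), (a$'$), (b) and the first inequality in (c) hold where required. The continuations depend continuously on $z$ in the closed disc $|z-r|\le\rho$, and not on the rest of the past. We can therefore fix $R$ larger than the modulus of every entry of every new past obtained so far.

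Still with $\m=\f$, now let $\im t(-1)$ and $\im t(0)$ vary. By the implicit function theorem and compactness of the disc, there is $\kappa>0$ such that both continuations persist for every past in $\mathcal P$, with invertible Jacobians and with the strict inequalities already obtained. The last inequalities in (c) hold too, because \eqref{eq:first} forces $\im t(j)=0$ for $1\le j\le N$. Thus $\f$ has a good start, and every past in $\mathcal P$ has a good raising and a good lowering continuation, all with invertible Jacobians.

\emph{Step 4: perturbing the masks.} The equations are polynomial in the real and imaginary parts of the masks, the past and the unknowns. The conditions for being good, raising or lowering are open. By the implicit function theorem, each point of $\mathcal P\times\{\f\}$ has a neighborhood on which good continuations of both kinds exist. Finitely many of these neighborhoods cover $\mathcal P\times\{\f\}$. The good start persists in the same way.

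Hence there is an open ball $\U$ around $\f$ in $(\C^\delta)^{4a}$ such that every $\m\in\U$ has a good start, and has good continuations of both kinds from every past in $\mathcal P$.

\emph{Step 5: controlling the amplitude.} Let $\m\in\U$, and begin with a good start. Suppose $u,t$ have been defined up to $bN$, where $b\ge1$. By (c), their last $N$ entries normalize to a past in $\mathcal P$. Choose a good raising continuation if $|u(bN)|\le1$, and a good lowering one otherwise. Then undo the normalization. By \eqref{eq:sym}, and because $a$ divides $N$, the resulting sequences solve all the equations.

By induction $\theta^{-2}\le|u(bN)|\le\theta^2$. Hence $\theta^{-3}\le|u(j)|\le\theta^3$ for every $j$, which gives the bounds on $u$.

Put $\tau_b=\re t(bN)$. By (b), $|\tau_b-\re t(bN-1)|\le\gamma^b$. By (a), it follows that $|t(j)-\tau_b|\le2\gamma^b$ for $bN<j\le(b+1)N$. So $\tau_b$ converges to a real number $\tau$, with $|\tau-\tau_b|\le3\gamma^b$ and $|\tau-1|\le4\gamma\le1/2$. Using (a$'$) for $b=0$, we obtain for all $b\ge0$ and $bN<j\le(b+1)N$
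\[
|t(j)/\tau-1|\le10\gamma^{\max(b,1)}\le10\gamma^{j/(2N)}\le\varepsilon^j.
\]
Replacing $t$ by $t/\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $c=(p+q)/2$. Choose $0<\varepsilon\le(2\Lambda)^{-16}$ so small that
\[
p\le c(1-\varepsilon)(1-2\varepsilon)\qquad\text{and}\qquad c(1+\varepsilon)(1+2\varepsilon)\le q.
\]
Take $\U$ from Lemma~\ref{lem:wall}, let $\m\in\U$, and let $u,t$ be the corresponding sequences. Set $\tilde t(j)=t(j)$ for $j\le d/8$ and $\tilde t(j)=1$ for $j>d/8$. Since $\|\tilde t-t\|_\infty\le\varepsilon^{d/8}$ and $\U$ is bounded,
\begin{equation}\label{eq:trunc}
|E_{k,n}(u,\tilde t)|=|E_{k,n}(u,\tilde t-t)|\le C\varepsilon^{d/8},
\end{equation}
with $C$ uniform over $\U$.

Let $h=a\lfloor L/2\rfloor$, and define $d$-periodic sequences $U,T$ by
\[
(U(j),T(j))\coloneqq
\begin{cases}
(u(j),\ \tilde t(j)),&-\delta<j\le h-\delta,\\
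(u(j-h),\ 1-\tilde t(j-h)),&h-\delta<j\le d-\delta.
\end{cases}
\]
Then $T=1$ on $(d/8,h]$ and $T=0$ on $(h+d/8,d]$. For large $d$ each of these arcs contains at least $d/4$ integers. Moreover, any window that meets both pieces of the definition lies, modulo $d$, inside one of these arcs. On such a window $T$ is a real constant, so $E_{k,n}(U,T)=0$. On every other window, \eqref{eq:sym} and \eqref{eq:trunc} give $|E_{k,n}(U,T)|\le C\varepsilon^{d/8}$, since $a$ divides both $h$ and $d$.

Define
\[
\x^\pm(j+\delta)\coloneqq c\,U(j)\big(1-T(j)\pm\ii T(j)\big).
\]
Each $T(j)$ is within $\varepsilon$ of $0$ or $1$. The last factor therefore has modulus in $[1-2\varepsilon,1+2\varepsilon]$, and $\x^\pm\in\Cpq$. By \eqref{eq:polar},
\[
|Z_{k,\ell}(\x^+)-Z_{k,\ell}(\x^-)|^2\le|Y_{k,\ell}(\x^+)-Y_{k,\ell}(\x^-)|\le C\varepsilon^{d/8}.
\]
There are $4d$ measurements. Both differences thus have norm at most $C\sqrt d\,(2\Lambda)^{-d}$, which is at most $\Lambda^{-d}$ for large $d$.

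Finally, $\x^+=\x^-$ at $d/4$ or more sites, and $\x^+=-\x^-$ at $d/4$ or more other sites. As in \cite{IMP}, for $|\omega|=1$,
\[
\|\x^+-\omega\x^-\|_2^2\ge\frac d4\,p^2\big(|1-\omega|^2+|1+\omega|^2\big)=p^2d.
\]
Also, $\x^+(\x^+)^*-\x^-(\x^-)^*$ has at least $(d/4)^2$ entries of modulus at least $2p^2$. Its Frobenius norm, and hence its trace norm, is at least $p^2d/2$.
\end{proof}

\begin{remark}
The shifts of $f_1$ form the standard basis. After shrinking $\U$, the measurement vectors therefore form a frame whose bounds are independent of $d$. The instability comes entirely from the loss of the phases.
\end{remark}

For the remaining proofs we lift the measurements. Let
\[
\mathcal B\coloneqq\bigcup_{\ell\in\Z}\{\ell a+1,\dots,\ell a+\delta\}^2\subset\Z^2.
\]
An \emph{array} is a function $Q:\mathcal B\to\C$. Its blocks are the matrices $Q_\ell=(Q(\ell a+j,\ell a+l))_{j,l=1}^\delta$, and we put
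\[
\A_\m Q\coloneqq\big(\m_k^TQ_\ell\,\overline{\m_k}\big)_{k,\ell}.
\]
Let $\mathcal R_d$ be the set of arrays that satisfy $Q(n+d,n'+d)=Q(n,n')$ and whose blocks all have rank at most two. Norms of periodic objects are taken over one period. Define
\[
\sigma_d(\m)\coloneqq\min\{\|\A_\m Q\|_\infty:\ Q\in\mathcal R_d\text{ Hermitian},\ \|Q\|_\infty=1\}.
\]

\begin{lem}\label{lem:band}
Let $\x,\x'\in\Cpq$, and let $Q\in\mathcal R_d$ be the restriction of $\x\x^*-\x'\x'^*$ to $\mathcal B$. Then
\[
D_2(\x,\x')\le Cd\,\|Q\|_2,\qquad d_1(\x,\x')\le Cd^{3/2}\|Q\|_2,
\]
and $\|\A_\m Q\|_2=\|Y(\x)-Y(\x')\|_2\le C\|Z(\x)-Z(\x')\|_2$. Consequently $C_A(d)$ and $C_B(d)$ are at most $Cd^2/\sigma_d(\m)$.
\end{lem}

\begin{proof}
Since $a<\delta$, the set $\mathcal B$ contains all pairs $(n,n)$ and $(n,n+1)$. With $\omega_n=\sgn\x(n)/\sgn\x'(n)$ we have
\[
\big||\x(n)|-|\x'(n)|\big|\le\frac{|Q(n,n)|}{2p},\qquad
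|\omega_{n+1}-\omega_n|\le\frac{2|Q(n,n+1)|}{p^2}.
\]
Summing and using the Cauchy--Schwarz inequality gives $\|\x-\omega_1\x'\|_\infty\le C\sqrt d\,\|Q\|_2$. This proves the bound on $D_2$, and the bound on $d_1$ follows from $d_1\le2q\sqrt d\,D_2$. The assertion about the measurements holds because $\A_\m Q=Y(\x)-Y(\x')$ and $Z_{k,\ell}\le q\delta\|\m\|_\infty$ on $\Cpq$. For the last claim use $\|Q\|_2\le\sqrt{2\delta d}\,\|Q\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We may assume $K=4a$. By Lemma~\ref{lem:band} it suffices to show, for each admissible $d$, that $\sigma_d(\m)>0$ almost everywhere.

Let $\Sigma$ be the set of pairs $(\m,\m')\in(\C^\delta)^K\times(\C^\delta)^K$ for which some nonzero $Q\in\mathcal R_d$, not necessarily Hermitian, satisfies
\begin{equation}\label{eq:bilinear}
\m_k^TQ_\ell\,\m'_k=0\qquad\text{for all }k,\ell.
\end{equation}
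The set $\mathcal R_d$ is a complex algebraic cone. Projection along a projective space is a closed map in the Zariski topology, so $\Sigma$ is algebraic. If it is a proper subset, some nonzero polynomial $F$ vanishes on it. Then $F(\m,\overline\m)$ is a nonzero polynomial in $\re\m$ and $\im\m$ that vanishes whenever $\sigma_d(\m)=0$, and we are done. It remains to find one pair outside $\Sigma$.

Let $J=\{\delta+2-a,\dots,\delta+1+a\}$, and index the $4a$ masks by $(c,e)\in J\times\{0,1\}$. For $\eta>0$ put
\[
\m_{c,e}(j)=j^e\eta^{2j^2-2cj},\qquad\m'_{c,e}(l)=\eta^{2l^2-2cl+c^2}.
\]
Then $\m_{c,e}(j)\,\m'_{c,e}(l)=j^e\eta^{(j-l)^2+(j+l-c)^2}$.

Suppose this pair lies in $\Sigma$ for every $\eta$, with a nonzero solution $Q^\eta$ of \eqref{eq:bilinear}. Scale $Q^\eta$ so that the array $P^\eta(n,n')\coloneqq\eta^{(n-n')^2}Q^\eta(n,n')$ has $\|P^\eta\|_\infty=1$. Along some sequence $\eta\to0$, these arrays converge to a periodic array $P\ne0$. Taking the limit in \eqref{eq:bilinear} gives
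\begin{equation}\label{eq:moments}
\sum_{j+l=c}P_\ell(j,l)=\sum_{j+l=c}j\,P_\ell(j,l)=0\qquad(c\in J,\ \ell\in\Z).
\end{equation}

Consider three positions $(j_\nu,l_\nu)$ on one antidiagonal of a block, with $j_1<j_2<j_3$ and $l_1>l_2>l_3$. The corresponding minor of $Q^\eta_\ell$ vanishes, so
\[
\sum_{\pi\in S_3}\sgn(\pi)\,\eta^{-\sum_\nu(j_\nu-l_{\pi(\nu)})^2}\prod_{\nu=1}^3P^\eta_\ell(j_\nu,l_{\pi(\nu)})=0.
\]
By the rearrangement inequality, the identity is the unique permutation maximizing $\sum_\nu(j_\nu-l_{\pi(\nu)})^2$. Dividing by its power of $\eta$ and taking the limit gives $\prod_\nu P_\ell(j_\nu,l_\nu)=0$. Each antidiagonal of $P_\ell$ therefore has at most two nonzero entries. By \eqref{eq:moments}, the antidiagonals with $c\in J$ vanish.

These antidiagonals cover $\mathcal B$. Indeed, $(n,n')$ belongs to the $\ell$th block exactly when
\[
|n-n'|+|n+n'-2\ell a-\delta-1|\le\delta-1,
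\]
and the integer $\ell$ with $n+n'-2\ell a\in J$ minimizes the left side. Hence $P=0$, a contradiction.
\end{proof}

\section{Examples: Upper Bounds Near Specific Measurement Masks}

\subsection{Four Masks of Length Three}

Let $a=1$ and $\delta=3$, so that $\f$ consists of the four vectors \eqref{eq:f}. In the proof of Lemma~\ref{lem:wall} we had $1<r\le s\le2$. We were free to take $\lambda$ as small as desired, and then to take any sufficiently small ball around $\f$ as $\U$. We assume $\lambda\le1/100$.

The plan is to show that an approximate null array follows one of $2^d$ sequences of branches around the circle, and that each sequence closes up for only a small set of masks.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:lower} and Lemma~\ref{lem:band}, it suffices to find $\Gamma_0$ such that almost every $\m$ near $\f$ satisfies $\sigma_d(\m)\ge\Gamma_0^{-d}$ for all large $d$.

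\emph{Step 1: two contractions.} For a Hermitian $3\times3$ matrix $P$, write
\[
P(2,1)=2\ii w,\qquad P(3,2)=2\ii w',\qquad P(3,1)=2\ii w''.
\]
If the diagonal of $P$ vanishes, then $f^TP\bar f$ for $f=(c_1,1,c_3)$ is $-4$ times the left side of \eqref{eq:functional}. So the equations $f_k^TP\overline{f_k}=0$ reduce to \eqref{eq:star}.

For a general diagonal, these four equations determine $P(3,3)$, $\re w'$ and $w''$ as linear functions of $y\coloneqq\im w'$ and the upper left $2\times2$ block $H$. The same is true for all $\m$ near $\f$. After this substitution $\det P$ has degree at most two in $y$, since each term of the determinant contains an entry of $H$.

Suppose that $\m=\f$ and that the diagonal of $H$ vanishes, and write $w=\alpha+\ii\beta$. Then $P(3,3)=0$, and \eqref{eq:star} gives
\begin{align}
\re w'&=\lambda(\beta+r\alpha+sy),\label{eq:rew}\\
-\tfrac1{16}\det P=\im(ww'\overline{w''})
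&=y\Big(s(\alpha+\lambda s\beta)\,y+r|w|^2+\lambda s\beta(\beta+r\alpha)\Big).\label{eq:det}
\end{align}

Suppose a Hermitian $2\times2$ matrix equals $\pm\varrho$, with $\varrho>0$, times a matrix with diagonal $h_1,h_2$ and lower left entry $2\ii e^{\ii\varphi}$, where $-\pi/4<\varphi<3\pi/4$. We call $\varrho$ its \emph{size} and $\psi=(h_1,h_2,\varphi)$ its \emph{shape}. Put
\[
\mathcal T_1=\{(0,0,0)\},\qquad
\mathcal T_2=\{(0,0,\varphi):0\le\cot\varphi\le\lambda s\},\qquad
\mathcal T=\mathcal T_1\cup\mathcal T_2.
\]
If $H$ has shape in $\mathcal T$, the quadratic \eqref{eq:det} has nonzero leading coefficient and two distinct real roots. The root $y=0$ gives $w'=\lambda(\beta+r\alpha)\ne0$, so the lower right block of $P$ has shape in $\mathcal T_1$. The other root gives
\begin{equation}\label{eq:second}
\frac{\re w'}{\im w'}=\lambda s\,\frac{\beta(r\beta-\alpha)}{r|w|^2+\lambda s\beta(\beta+r\alpha)}\in[0,\lambda s],
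\end{equation}
so that block has shape in $\mathcal T_2$.

Both roots extend smoothly to shapes $\psi$ near $\mathcal T$ and masks near $\f$. For the $\nu$th root, let $G_\nu(\psi)$ be the shape of the lower right block. Let $g_\nu(\psi)$ be the logarithm of the ratio of its size to that of $H$.

For $\m=\f$, the differential of either map $G_\nu$ at a point of $\mathcal T$ satisfies
\[
dh_2'=0,\qquad|dh_1'|\le C_\lambda|dh_2|,\qquad
|d\varphi'|\le C_0\lambda|d\varphi|+C_\lambda(|dh_1|+|dh_2|).
\]
Here $C_0$ is absolute. Indeed, along $h_1=h_2=0$ the map $G_1$ is locally constant, while $G_2$ is given by the formula in \eqref{eq:second}, whose denominator is at least $|w|^2/2$. Fix $\lambda$ with $C_0\lambda\le1/4$. For large $W$, both differentials then have norm at most $1/4$ with respect to
\[
\|\psi\|\coloneqq|\varphi|+W|h_1|+W^2|h_2|.
\]

Let $\mathcal N_\nu$ be the closed $\xi$-neighborhood of $\mathcal T_\nu$ in this norm, and put $\mathcal N=\mathcal N_1\cup\mathcal N_2$. For small $\xi$ the sets $\mathcal N_1,\mathcal N_2$ are disjoint, and they are convex. Choose $\xi$ small, and then a small open ball $\mathcal V$ around $\f$. For every $\m\in\mathcal V$, the map $G_\nu$ is then $\frac12$-Lipschitz on each of $\mathcal N_1,\mathcal N_2$, and it sends $\mathcal N$ into the $\xi/2$-neighborhood of $\mathcal T_\nu$. The functions $g_\nu$ are uniformly bounded and uniformly Lipschitz on these sets.

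This description is stable under small errors. Let $P$ be singular and Hermitian, with upper left block of shape $\psi\in\mathcal N$ and size $\varrho$. Suppose that $|\m_k^TP\overline{\m_k}|\le\eta\varrho$ for all $k$. After dividing $P$ by $\pm\varrho$, the number $y$ is a root of a quadratic whose coefficients differ by $O(\eta)$ from those in the exact case. If $\eta$ is small enough, there is therefore $\nu\in\{1,2\}$ for which the shape $\psi'$ and size $\varrho'$ of the lower right block satisfy
\begin{equation}\label{eq:approx}
\psi'\in\mathcal N_\nu,\qquad
\|\psi'-G_\nu(\psi)\|\le C\eta,\qquad
\Big|\log\frac{\varrho'}{\varrho}-g_\nu(\psi)\Big|\le C\eta.
\end{equation}
In particular $\varrho'\ge\varrho/R_0$ for a constant $R_0\ge1$. All these constants are uniform over $\m\in\mathcal V$.

\emph{Step 2: every approximate null array enters $\mathcal N$.} For a Hermitian array $Q$, let $H_n$ be its $2\times2$ block at the indices $n-1,n$, and write $Q(n,n-1)=2\ii w_n$. We claim that there is $c>0$ with the following property. If all blocks $Q_\ell$ are singular, $\|Q\|_\infty=1$ and $\|\A_\f Q\|_\infty\le c$, then some $H_n$ has size at least $c$ and shape within $\xi/2$ of $\mathcal T$.

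Otherwise, take counterexamples with $c\to0$. Translate each so that its block $Q_0$ contains an entry of modulus at least $1/2$, and pass to an entrywise limit. We obtain a bounded nonzero Hermitian array with singular blocks and $\A_\f Q=0$, in which no $H_n$ has positive size and shape in $\mathcal T$.

The diagonal of this array vanishes, so \eqref{eq:star} implies $S\coloneqq\sup_n|w_n|>0$. Choose $n$ with $|w_n|>S/2$, and write $w_n=\alpha+\ii\beta$. Applying \eqref{eq:rew} to the preceding step gives
\[
|\alpha|\le5\lambda S\le10\lambda|w_n|.
\]
If $y=\im w_{n+1}$ were nonzero, \eqref{eq:det} would give $24\lambda|w_n||y|\ge|w_n|^2/2$. Then $|y|>2|w_n|>S$, which is impossible. So $y=0$, and $w_{n+1}=\lambda(\beta+r\alpha)$ is real and nonzero. Thus $H_{n+1}$ has shape in $\mathcal T_1$. This contradiction proves the claim.

\emph{Step 3: counting closed orbits.} Put $\Gamma_0=8R_0$. For real $\zeta$, define $\m^\zeta$ by $\m^\zeta_k(j)=e^{\zeta j}\m_k(j)$. We will show that, if $\mathcal V$ and $\zeta_0>0$ are small enough, then for every $\m\in\mathcal V$ and all large $d$,
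\begin{equation}\label{eq:measure}
\big|\{\zeta\in[-\zeta_0,\zeta_0]:\ \sigma_d(\m^\zeta)<\Gamma_0^{-d}\}\big|\le C2^{-d}.
\end{equation}

Let $\zeta$ belong to this set, and let $Q$ attain the minimum defining $\sigma_d(\m^\zeta)$. Since $\m^\zeta$ is close to $\f$, Step 2 applies. After a translation we may assume that it yields the block $H_0$.

Define $\widetilde Q(n,n')=e^{\zeta(n+n')}Q(n,n')$. Its blocks are singular, and
\[
|\m_k^T\widetilde Q_\ell\,\overline{\m_k}|\le e^{2\zeta\ell}\,\Gamma_0^{-d}\le2^d\,\Gamma_0^{-d}\quad(|\ell|\le d),
\qquad
\widetilde H_d=e^{2\zeta d}\widetilde H_0.
\]
As $\zeta_0$ is small, $\widetilde H_0$ has shape in $\mathcal N$ and size at least $c/2$. We apply \eqref{eq:approx} successively for $n=1,\dots,d$. The sizes remain at least $(c/2)R_0^{-d}$, so at every step we may take $\eta=(2/c)4^{-d}$. We obtain a word $(\nu_1,\dots,\nu_d)\in\{1,2\}^d$ and shapes $\psi_n\in\mathcal N_{\nu_n}$, with $\psi_0=\psi_d$, such that
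\[
\|\psi_n-G_{\nu_n}(\psi_{n-1})\|\le C4^{-d},\qquad
\Big|2\zeta d-\sum_{n=1}^dg_{\nu_n}(\psi_{n-1})\Big|\le Cd\,4^{-d}.
\]
The maps $G_\nu$ and $g_\nu$ here belong to $\m$ and do not depend on $\zeta$.

Suppose that $\hat\zeta$ yields the same word, with shapes $\hat\psi_n$. For each $n$, both $\psi_n$ and $\hat\psi_n$ lie in the same set $\mathcal N_\nu$. Hence
\[
\max_n\|\psi_n-\hat\psi_n\|\le\tfrac12\max_n\|\psi_n-\hat\psi_n\|+C4^{-d}.
\]
Since the $g_\nu$ are Lipschitz, it follows that $|\zeta-\hat\zeta|\le C4^{-d}$. There are $2^d$ words, so \eqref{eq:measure} holds.

Let $\mathcal E$ be the Borel set of families with $\sigma_d<\Gamma_0^{-d}$ for infinitely many $d$. By \eqref{eq:measure} and the Borel--Cantelli lemma, for each $\m\in\mathcal V$ we have $\m^\zeta\notin\mathcal E$ for almost every $\zeta\in[-\zeta_0,\zeta_0]$. The map $\m\mapsto\m^\zeta$ is linear and invertible. By Fubini's theorem, $\mathcal E$ therefore meets $\mathcal V^\zeta=\{\m^\zeta:\m\in\mathcal V\}$ in a null set for almost every such $\zeta$. Along a sequence of these values tending to zero, the sets $\mathcal V^\zeta$ cover $\mathcal V$. Hence $\mathcal E\cap\mathcal V$ is null. Take $\U\subset\mathcal V$ and $\Gamma=2\Gamma_0$.
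\end{proof}

\subsection{Masks with Linear Growth}

For comparison we record two cases in which each window can be recovered stably from nearby measurements. The mechanism is that of \cite{CDDL}.

\begin{prop}\label{prop:linear}
Let $1\le a<\delta$ and $0<p\le q$. Then $C_B(d)=O(d)$
\begin{itemize}
\item[(i)] for every family in some nonempty open subset of $(\C^\delta)^K$, if $K\ge3a$;
\item[(ii)] for almost every family in $(\C^\delta)^K$, if $K\ge4\delta-4$.
\end{itemize}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:band} it suffices to prove $\|Q\|_2\le C\|\A_\m Q\|_2$ for the arrays $Q$ in that lemma.

For (i), let $\m^0$ contain the two-shot masks $(1,0)$, $(1,1)$, $(1,\ii)$ of \cite{IPSV}, placed in positions $j,j+1$ for $1\le j\le a$. Their measurements give the numbers $|\x(n)|^2$ and $\x(n)\overline{\x(n+1)}$ by local linear formulas. For $0<l<\delta$,
\[
\x(n)\overline{\x(n+l)}=\prod_{j=n}^{n+l-1}\x(j)\overline{\x(j+1)}\Big/\prod_{j=n+1}^{n+l-1}|\x(j)|^2
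\]
is a Lipschitz function of these numbers on $\Cpq$. This proves the inequality for $\m^0$. It persists nearby, because the $\ell^2$ operator norm of $\A_\m-\A_{\m^0}$ tends to zero as $\m\to\m^0$, uniformly in $d$.

For (ii), Theorem 1.1 and Proposition 3.1 of \cite{CEHV} show that, for almost every $\m$, no nonzero Hermitian $\delta\times\delta$ matrix $P$ of rank at most two satisfies $\m_k^TP\overline{\m_k}=0$ for all $k$. By compactness, $\|Q_\ell\|_2^2\le C\sum_k|\m_k^TQ_\ell\overline{\m_k}|^2$. Now sum over $\ell$.
\end{proof}

\begin{remark}
If $\delta=a+1$, then $4a=4\delta-4$. Part (ii) thus shows that Theorem~\ref{thm:lower} fails when consecutive windows share only one entry.
\end{remark}

\section{Discussion and Future Work}

At redundancy four, the polynomial lower bounds \eqref{eq:IMP} can be replaced by exponential ones on an open set of masks, almost all of which are injective on nonvanishing signals. This set is a small neighborhood of a designed family, and it depends on $q/p$ and $\Lambda$. We do not know how likely a Gaussian random family of long masks is to behave in the same way.

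Our construction relies on having exactly as many equations as unknowns at each step. This suggests that almost every family of $4a+1$ masks has $C_B(d)=O(d)$, but we have not proved it. Nor have we extended the upper bound of Theorem~\ref{thm:upper} beyond $a=1$ and $\delta=3$.

Finally, the modulations of a single window form a null set among all families, so our theorems do not settle the spectrogram case. A spectrogram with $\delta$ frequencies and shift $a=\delta/4$ has redundancy exactly four. It would be interesting to know whether some open set of windows gives both uniqueness and exponential instability at this sampling rate.

\end{document}
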